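# On a max–min formula solving the transport problem on the real line in the strictly concave case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a formula for an optimal transport plan on the real line when the cost is a continuous, strictly concave, increasing function of the distance and the marginals $\mu,\nu$ have a finite moment for this cost. The net mass carried across an interval is the supremum of $\inf_K(F_\mu-F_\nu)$ over an explicit family of sets $K$ that does not depend on the marginals. The plan is the only solution if one marginal is atomless. The net mass is a nondecreasing and 1-Lipschitz function of $F_\mu-F_\nu$ for the uniform norm. When $F_\mu-F_\nu$ is replaced by an arbitrary continuous function with compact support, the formula still describes a unique cyclically monotone plan, possibly of infinite mass. We deduce, for all these costs, a scaling limit for the optimal assignment of two uniform samples and for its dual tree. The limit tree is not homeomorphic to the Brownian tree. For the costs $|y-x|^p$ with $0<p<1$ it has Hausdorff dimension 2.

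---

On the real line, the transport problem for a convex function of the distance is solved by a formula. The purpose of this paper is to obtain one for concave functions. We fix the setting, recall what is known and then state the Main Theorem.

**Definition 0.1.** Throughout, $\ell:[0,\infty[\to[0,\infty[$ is continuous and strictly concave with $\ell(0)=0$, and $c(x,y)=\ell(|y-x|)$. Thus $\ell$ is strictly increasing and strictly subadditive. The marginals $\mu,\nu$ are probability measures on $\mathbf R$ with $\int\ell(|x|)\,d(\mu+\nu)<\infty$, and $F=F_\mu-F_\nu$ is the difference of their distribution functions. An element of the set $\mathrm{Marg}(\mu,\nu)$ of their couplings is *optimal* if it minimizes $\iint c\,d\pi$.

The letter $J$ always denotes an interval $[a,b]$ with $a<b$, and $3^kJ$ is the interval with the same centre and length $3^k|J|$. For a measure $\pi$ on pairs $(x,y)$ we set
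$$\pi^+(J)=\pi(x\le a,\ y>b),\qquad \pi^-(J)=\pi(y\le a,\ x>b),\qquad N_\pi(J)=\pi^+(J)-\pi^-(J).$$
So $N_\pi(J)$ is the net mass carried across $J$. Finally $[t]_\pm=\max(\pm t,0)$ and $\omega_F(r)=\sup_{|x-y|\le r}|F(x)-F(y)|$.

Here is the situation for the costs $|y-x|^p$.

- For $p>1$ the solution is the quantile coupling, with distribution function $\min(F_\mu(a),F_\nu(b))$. Its stability and its behaviour under sampling can be read on this expression.

- As $p\to1^-$, Juillet [Jui19] proved that the solutions converge to the *excursion coupling*. For continuous $F$, it joins the two ends of each component of $\{F>h\}$ for $h>0$, and of $\{F<h\}$ for $h<0$. Its net mass across $J$ is therefore
$$E_F(J)=[\inf\nolimits_JF]_+-[\sup\nolimits_JF]_-.$$
Kanoria [Kan26] extended the convergence to $\mathbf R^d$, for an absolutely continuous source and under a moment condition.

- For a fixed $p<1$, the solution is unique when $(\mu-\nu)_+$ is atomless [GM96, PPS15], and its arches do not cross [McC99]. The problem splits along the levels of $F$, and algorithms solve each level for finitely supported marginals [ABK+95, DSS12]. Closed forms are known in special cases, notably when each level contains a single pair [BTWZ23]. We are not aware of a formula for general marginals.

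- For two samples of size $n$ from one compactly supported law, Goldman and Trevisan [GT23] proved that the optimal cost divided by $\sqrt n$ converges in law if $1/2<p<1$. Their limit is a transport problem for the Brownian bridge, defined with Young's integral. That integral is not available for $p\le1/2$, and for $p<1/2$ the cost of uniform samples has the larger order $n^{1-p}$.

Our formula replaces the interval $J$ in $E_F$ by sets with holes. In Definition 0.5 we attach to $\ell$ and $J$ a family $\mathcal K(J)$ of *cohesive* subsets of the circle $\mathbf R\cup\{\infty\}$. These are finite unions of arcs whose gaps are cheap compared with the arcs separating them. With $F(\infty)=0$, let
$$\Phi_F(J)=\sup_{K\in\mathcal K(J)}\ \inf_KF,\qquad\Psi_F(J)=\inf_{K\in\mathcal K(J)}\ \sup_KF=-\Phi_{-F}(J).\tag{1}$$
The same definition introduces *ties*, which are exact equalities between sums of costs formed with the atoms of $\mu-\nu$.

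**Main Theorem.** *Let $\ell,\mu,\nu$ and $F$ be as in Definition 0.1.*

1. *(Formula) There is exactly one $\pi\in\mathrm{Marg}(\mu,\nu)$ such that, for every $J$,*
$$\pi^\pm(J)=\sum_{k\ge0}\big[\Phi_F(3^kJ)-\Phi_F(3^{k+1}J)\big]_\pm.\tag{2}$$
*It is optimal, and $N_\pi=\Phi_F$.*

2. *(Extreme solutions) Every optimal $\pi$ satisfies $\Psi_F\le N_\pi\le\Phi_F$. Each bound is attained, for all $J$ at once, by an optimal plan.*

3. *(Uniqueness) If $F$ has no tie, then $\Psi_F=\Phi_F$ and (2) is the only optimal plan. There is no tie if $\mu$ or $\nu$ is atomless. For $\ell(t)=t^p$ and given marginals with finite first moment, there is no tie for all $p\in]0,1[$ outside a countable set.*

The following consequences hold with constants that depend neither on the marginals nor on the cost.

**Corollary 0.2.** *Assume that $F$ has no tie and let $\pi$ be the optimal plan.*

1. *(Comparison and stability) Let $\pi'$ be any optimal plan for a second pair $(\mu',\nu')$, and $F'=F_{\mu'}-F_{\nu'}$. For every $J$,*
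$$\inf(F'-F)\le N_{\pi'}(J)-N_\pi(J)\le\sup(F'-F).$$

2. *(Sampling) If $\pi_n$ is optimal between the empirical measures of i.i.d. samples of size $n$ from $\mu$ and $\nu$, then $\mathbb P(\sup_J|N_{\pi_n}(J)-N_\pi(J)|>t)\le4e^{-nt^2/2}$.*

3. *(Rate in Juillet's theorem) If $\ell(t)=t^p$ and $\mu,\nu$ are atomless and concentrated on $[0,1]$, then $\sup_J|N_\pi(J)-E_F(J)|\le\omega_F(1-p)$.*

The total variation of $F$ plays no role in (1). This allows us to transport functions that are not differences of distribution functions.

Let $\Delta$ be the diagonal of $\mathbf R^2$. We call *plan* a Borel measure $\pi$ on $\mathbf R^2\setminus\Delta$ whose restriction $\pi_\delta$ to $\{|y-x|>\delta\}$ is finite for every $\delta>0$. The *flux* of a finite plan is
$$F_\pi(z)=\pi(x\le z<y)-\pi(y\le z<x),$$
that is, the difference of the distribution functions of its marginals. A general plan *has flux $F$* if $F_{\pi_\delta}\to F$ uniformly as $\delta\to0$. For finite plans the two notions agree. A plan is *monotone* if
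$$\sum_i c(x_i,y_i)\le\sum_i c(x_i,y_{\sigma(i)})$$
for every finite family of points $(x_i,y_i)$ of its support and every permutation $\sigma$.

**Theorem 0.3.** *Let $F$ be continuous and vanish outside $[0,1]$. There is exactly one monotone plan $\pi_F$ with flux $F$. It is concentrated on $[0,1]^2$ and given by (2). Every monotone plan $\pi'$ with flux $F'$ satisfies*
$$\sup_J|N_{\pi'}(J)-\Phi_F(J)|\le\|F'-F\|_\infty.$$
*Monotone plans on $[0,1]^2$ whose fluxes tend uniformly to $F$ converge vaguely to $\pi_F$ on $\mathbf R^2\setminus\Delta$.*

In particular the threshold $p=1/2$, which governs the cost of the random assignment problem, is no obstacle to the convergence of the assignment itself. To state this, call $(x,y)$ a *route* and $[\min(x,y),\max(x,y)[$ its *arch*. Let $d_\pi(a,b)$ be the mass of the routes whose arch contains exactly one of $a$ and $b$. When $d_\pi$ is finite, let $T_\pi$ be the metric space $[0,1]/\{d_\pi=0\}$, rooted at the class of $1$.

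Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent and uniform on $[0,1]$, let $\sigma$ minimize $\sum_i c(X_i,Y_{\sigma(i)})$, and set
$$\pi_n=\frac1{\sqrt{2n}}\sum_{i=1}^n\delta_{(X_i,Y_{\sigma(i)})}.$$
If the routes are drawn as half-circles, $T_{\pi_n}$ is the dual tree of the picture. It has one vertex for each region, and adjacent regions are at distance $1/\sqrt{2n}$.

**Theorem 0.4.** *Let $B$ be a standard Brownian bridge on $[0,1]$, extended by zero.*

1. *(Scaling limit) There is a universal constant $C$ such that, for every $\ell$ and $n\ge3$, the samples can be coupled with $B$ so that, with probability at least $1-C/n$,*
$$\sup_J|N_{\pi_n}(J)-\Phi_B(J)|\le\frac{C\log n}{\sqrt n},\qquad\|d_{\pi_n}-d_{\pi_B}\|_\infty\le\frac{C\log^2n}{\sqrt n}.$$
*Hence $\pi_n\to\pi_B$ in law for the vague topology, and $T_{\pi_n}\to T_{\pi_B}$ in law for the Gromov–Hausdorff topology.*

2. *(Branching) Almost surely $T_{\pi_B}$ is a compact real tree in which no point, except possibly the root, has finite odd degree at least 3. In particular it is not homeomorphic to the Brownian continuum random tree.*

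3. *(Power costs) For $\ell(t)=t^p$ with $p\in]0,1[$, almost surely $T_{\pi_B}$ has Hausdorff dimension 2. As $p\to1$, it converges almost surely, in the Gromov–Hausdorff topology, to the tree coded by $|B|$.*

The proof of the Main Theorem has two halves. Section 1 shows that $\Phi_F\le\Psi_F$ in the absence of ties, and Section 2 shows that $\Psi_F\le N_\pi\le\Phi_F$ for monotone plans. They are put together in Section 3. Sections 4 and 5 contain the proofs of Theorems 0.3 and 0.4, and Section 6 discusses related ideas and open questions. It remains to give the definition announced above.

**Definition 0.5** (Cohesive sets and ties). For distinct real numbers $s,t$, the *arc* $[s,t[$ runs from $s$ to $t$ in the positive direction of the circle $\mathbf R\cup\{\infty\}$. It passes through $\infty$ if $t<s$. Its cost is $c(s,t)$.

- A *polygon* is a family $A=(A_1,\dots,A_m)$ of $m\ge2$ arcs with pairwise disjoint closures. The complement of its union is a second polygon $A'$, and we set
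$$D(A)=\sum_jc(A_j)-\sum_jc(A'_j)=-D(A').$$
- Let $K$ be the complement of finitely many arcs (possibly none) with pairwise disjoint closures, called its *gaps*. It is *cohesive* if $D\le0$ for every polygon made of gaps of $K$, and *strictly cohesive* if $D<0$ for all of them.
- For $J=[a,b]$, the family $\mathcal K(J)$ consists of the cohesive sets none of whose gaps contains two of the three points $a,b,\infty$.
- A *tie* of $F$ is a polygon with $D=0$ all of whose arcs start at an upward jump of $F$ and end at a downward jump.

## 1. Cohesive sets and the comparison of the two formulas

In this section $F$ is any right-continuous function with left limits that tends to $0$ at $\pm\infty$. The starting point is the classical quadrangle inequality.

**Lemma 1.1.** *(i) If $u_1,u_2,u_3,u_4$ are distinct real numbers in cyclic order, then*
$$c(u_1,u_3)+c(u_2,u_4)>c(u_1,u_2)+c(u_3,u_4).$$

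*(ii) If two polygons with $m$ arcs satisfy $A_j\subset\tilde A_j$ for every $j$, then $D(A)\le D(\tilde A)$. The inequality is strict unless $A=\tilde A$.*

*Proof.* (i) Let $v_1<v_2<v_3<v_4$. The sum $c(v_1,v_3)+c(v_2,v_4)$ exceeds $c(v_1,v_2)+c(v_3,v_4)$ because $\ell$ is increasing. It exceeds $c(v_1,v_4)+c(v_2,v_3)$ because $\ell$ is strictly concave. This covers all the cyclic labellings.

(ii) We move the endpoints one at a time. Suppose that $[u,x[$ is extended to $[u,x'[$ and that the next arc starts at $v$. Since $m\ge2$, the points $u,x,x',v$ are distinct, and they are in cyclic order. The variation of $D$ is
$$c(u,x')+c(x,v)-c(u,x)-c(x',v),$$
which is positive by (i). Moving a starting point is symmetric. ∎

**Proposition 1.2.** *(i) If $K,K'\in\mathcal K(J)$ and $K$ is strictly cohesive, then $K\cap K'\ne\emptyset$.*

*(ii) If $F$ has no tie, then $\Phi_F\le\Psi_F$.*

*Proof.* (i) Suppose that $K$ and $K'$ are disjoint. Let $G_1,\dots,G_m$ be the gaps of $K$ that meet $K'$, and let $A_1,\dots,A_m$ be the arcs forming the complement of their union. Each $A_j$ avoids $K'$, so it lies in a gap $H_j$ of $K'$.

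If $m=1$, then $G_1$ and $H_1$ cover the circle. One of them contains two of the points $a,b,\infty$, which is excluded.

If $m\ge2$, the gaps $H_j$ are distinct, because every $G_i$ contains a point of $K'$. Lemma 1.1 gives the contradiction
$$0<-D(G)=D(A)\le D(H)\le0.$$

(ii) Let $K,K'\in\mathcal K(J)$, $h=\inf_KF$ and $\varepsilon>0$. For a gap $[s,t[$ of $K$ we have $F(s^-)\ge h$ and $F(t)\ge h$. If $s$ is not a downward jump, then $F>h-\varepsilon$ near $s$, and we move $s$ slightly into the gap. If $t$ is not an upward jump, we move it into the gap in the same way. Doing this for all gaps gives a set $\tilde K\supset K$ on which $F>h-\varepsilon$.

Consider a polygon made of gaps of $\tilde K$. If one of its endpoints has moved, then $D<0$ by Lemma 1.1. If none has moved, then $D\le0$, and $D=0$ would make the complementary polygon a tie. Thus $\tilde K$ is a strictly cohesive element of $\mathcal K(J)$. By (i) it meets $K'$, so $h-\varepsilon\le\sup_{K'}F$. ∎

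**Example 1.3.** Take $\mu=\frac12(\delta_0+\delta_5)$, $\nu=\frac12(\delta_4+\delta_9)$ and $\ell(t)=t^p$, as in [Jui19]. Then $F=\frac12\mathbf 1_K$ with $K=[0,4[\,\cup\,[5,9[$. This set is cohesive if and only if $9^p+1\le2\cdot4^p$, that is, $p\le1/2$. Accordingly $\Phi_F([2,7])$ is $1/2$ for $p\le1/2$ and $0$ for $p>1/2$. The route $(0,9)$ is used in the first case and not in the second. At $p=1/2$ there is a tie, and $\Psi_F([2,7])=0$.

## 2. Monotone plans lie between the two formulas

### 2.1. The net mass determines the plan

A route $(x,y)$ is *forward* if $x<y$ and *backward* otherwise. Thus $\pi^+(J)$ and $\pi^-(J)$ are the masses of the forward and backward routes whose arch contains $J$. Items (i) and (ii) below are classical [GM96, McC99].

**Lemma 2.1.** *Let $(x,y)$ and $(x',y')$ be in the support of a monotone plan.*

*(i) The routes do not connect: $y\neq x'$.*

*(ii) Their arches are disjoint or nested.*

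*(iii) If their directions are opposite and their arches satisfy $[u',v'[\,\subset[u,v[$, then $u'-u$ and $v-v'$ both exceed $v'-u'$.*

*Proof.* We compare with the routes $(x,y')$ and $(x',y)$. Item (i) follows from strict subadditivity and item (ii) from Lemma 1.1(i). In case (iii) the comparison reads
$$\ell(v-u)+\ell(v'-u')\le\ell(u'-u)+\ell(v-v').$$
Since $\ell(v-u)$ exceeds each term on the right, $\ell(v'-u')$ is smaller than each of them. ∎

**Lemma 2.2.** *For a monotone plan $\pi$, the routes of the support whose arch contains $J$ but not $3J$ all have the same direction. Consequently*
$$\pi^\pm(J)=\sum_{k\ge0}\big[N_\pi(3^kJ)-N_\pi(3^{k+1}J)\big]_\pm,\tag{3}$$
*and $N_\pi$ determines $\pi$ among monotone plans.*

*Proof.* Two arches containing $J$ are nested, and the inner one is longer than $|J|$. If their directions are opposite, the outer one contains $3J$ by Lemma 2.1(iii). This is the first assertion.

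Now sort the arches containing $J$ according to the largest $k$ for which they contain $3^kJ$. The $k$-th class has a single direction and its signed mass is $N_\pi(3^kJ)-N_\pi(3^{k+1}J)$, which gives (3). Finally, the quadrants $\{x\le a,\ y>b\}$ with $a<b$ have finite mass, are stable under intersection and generate the Borel sets of $\{x<y\}$. The same holds on $\{y<x\}$. ∎

### 2.2. A cohesive set read on the plan

**Proposition 2.3.** *Every monotone plan $\pi$ with flux $F$ satisfies $\Psi_F\le N_\pi\le\Phi_F$.*

*Proof.* Reversing all routes preserves monotonicity and changes the signs of $F$ and $N_\pi$. So it suffices to prove $N_\pi(J)\le\Phi_F(J)$ for a fixed $J=[a,b]$.

*Step 1: finite support.* By Lemma 2.1 each arch comes from a single route, and the arches form a rooted tree under inclusion once the whole circle is added as the root. For a node $I$, let $n(I)$ be the signed mass of the routes whose arch contains $I$, forward routes being counted positively. The root has $n=0$. Passing from a node to one of its children, $n$ increases if the child is forward and decreases if it is backward.

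For a point $z$ of the circle, let $I_z$ be the smallest node containing $z$. Then $F(z)=n(I_z)$. Likewise, if $I^*$ is the smallest node containing $J$, then $n(I^*)=N_\pi(J)$. Call this number $h$.

Let $\mathcal C$ be the connected component of $I^*$ in the set of nodes $\{n\ge h\}$, and let $I^0$ be its largest node. We set
$$K=\{z:\ I_z\in\mathcal C\},$$
so that $F\ge h$ on $K$. It remains to see that $K\in\mathcal K(J)$.

The complement of $K$ is a disjoint union of arcs of two kinds.

- The nodes outside $\mathcal C$ whose parent is in $\mathcal C$. There $n$ drops below $h$, so they are arches of backward routes.
- The complement of $I^0$, if $I^0$ is not the root. The parent of $I^0$ has $n<h$, so $I^0$ is the arch of a forward route.

In both cases the arc is $[y,x[$ for a route $(x,y)$ of the support. Since routes do not connect, these arcs have disjoint closures. They are the gaps of $K$.

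Take gaps $[y_1,x_1[,\dots,[y_m,x_m[$ in cyclic order, with $m\ge2$. The complementary arcs are the $[x_j,y_{j+1}[$, where $y_{m+1}=y_1$. Hence
$$D=\sum_jc(x_j,y_j)-\sum_jc(x_j,y_{j+1})\le0$$
by monotonicity, and $K$ is cohesive.

The gap of the second kind contains neither $a$ nor $b$, because $J\subset I^0$. A gap of the first kind does not contain $\infty$. If it contained $a$ and $b$, it would be a node on the path from $I^*$ to $I^0$, and would belong to $\mathcal C$. Thus $K\in\mathcal K(J)$ and $\Phi_F(J)\ge h$.

*Step 2: general case.* It is clear from (1) that $\Phi_F(J)$ is 1-Lipschitz in $F$ for the uniform norm. If $\pi$ is finite and nonzero, draw an i.i.d. sample from its normalization, and give the empirical measures the total mass of $\pi$. Almost surely they are monotone, their fluxes tend uniformly to $F$ by the Glivenko–Cantelli theorem, and their net masses across $J$ tend to $N_\pi(J)$. So the inequality holds for $\pi$.

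For an arbitrary plan, apply this to $\pi_\delta$. We have $N_{\pi_\delta}(J)=N_\pi(J)$ for $\delta\le|J|$, and $F_{\pi_\delta}\to F$ uniformly. ∎

Together with Proposition 1.2(i), this shows that every monotone plan with flux $F$ satisfies
$$\inf_KF\le N_\pi(J)\le\sup_KF\qquad\text{for every strictly cohesive }K\in\mathcal K(J).\tag{4}$$
The set $[a,b+\eta[$ has a single gap, so it is strictly cohesive. Letting $\eta\to0$ we obtain
$$\inf_JF\le\Psi_F(J)\le N_\pi(J)\le\Phi_F(J)\le\sup_JF.\tag{5}$$

## 3. End of the proof of the Main Theorem and of its corollary

*Proof of the Main Theorem.* Since $c(x,y)\le\ell(|x|)+\ell(|y|)$, all couplings have finite cost, and optimal ones exist by compactness. For a continuous nonnegative cost, the support of an optimal plan of finite cost is cyclically monotone [GM96, Theorem 2.3]. So the part of an optimal plan outside $\Delta$ is a monotone plan with flux $F$, and Proposition 2.3 gives the inequalities in item 2.

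An element of $\mathrm{Marg}(\mu,\nu)$ is determined by the numbers $\pi^\pm(J)$. Indeed they determine it outside $\Delta$, and the first marginal determines the rest.

*Item 3.* If $F$ has no tie, Propositions 1.2 and 2.3 give $N_\pi=\Phi_F=\Psi_F$ for every optimal $\pi$. By Lemma 2.2 every optimal $\pi$ satisfies (2), so it is unique.

A tie needs jumps in both directions, so there is none if one marginal is atomless. For power costs, only countably many polygons have their endpoints at jumps of $F$. For each of them $D=\sum_i\pm d_i^{\,p}$, where the largest length $d_i$, between the two extreme endpoints, occurs only once. This is a nonzero analytic function of $p\in\mathbf R$, so it has finitely many zeros in $]0,1[$.

*The bounds are attained.* Let $\mu_\varepsilon$ be the convolution of $\mu$ with the uniform law on $[-\varepsilon,0]$. It is atomless, and $F_\varepsilon=F_{\mu_\varepsilon}-F_\nu\ge F$. By item 3 the optimal plan $\gamma_\varepsilon\in\mathrm{Marg}(\mu_\varepsilon,\nu)$ satisfies
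$$N_{\gamma_\varepsilon}=\Phi_{F_\varepsilon}\ge\Phi_F.$$
As $c$ is a distance, its cost exceeds the optimal cost for $(\mu,\nu)$ by at most $\ell(\varepsilon)$. By tightness and lower semicontinuity, $\gamma_\varepsilon$ converges weakly along a sequence $\varepsilon\to0$ to an optimal $\pi\in\mathrm{Marg}(\mu,\nu)$.

Let $K\in\mathcal K(J)$. Its gaps are half-open, so $K\in\mathcal K(J+\eta)$ for small $\eta>0$. If $a+\eta$ and $b+\eta$ are not atoms of $\mu+\nu$, weak convergence gives $N_\pi(J+\eta)\ge\inf_KF$. Letting $\eta\downarrow0$ along such values yields $N_\pi(J)\ge\inf_KF$.

Therefore $N_\pi=\Phi_F$, and Lemma 2.2 turns this into (2). This proves item 1. Exchanging $\mu$ and $\nu$ gives an optimal plan attaining $\Psi_F$, which completes item 2. ∎

*Proof of Corollary 0.2.* By (1) we have
$$N_{\pi'}\le\Phi_{F'}\le\Phi_F+\sup(F'-F),\qquad N_{\pi'}\ge\Psi_{F'}\ge\Psi_F+\inf(F'-F).$$
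Since $\Phi_F=\Psi_F=N_\pi$, this is item 1. Item 2 follows from the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|F_{\mu_n}-F_\mu\|_\infty>s)\le2e^{-2ns^2}$ for the empirical measure $\mu_n$ [Mas90], applied to both samples with $s=t/2$.

For item 3 we show that, when $\ell(t)=t^p$, every continuous $F$ vanishing outside $[0,1]$ that is the flux of a monotone plan satisfies
$$|\Phi_F(J)-E_F(J)|\le\omega_F(1-p).\tag{6}$$
Let $K\in\mathcal K(J)$ with $\inf_KF>0$. Then $K\subset[0,1]$, and the convex hull of $K$ contains $J$ and has a length $L\le1$. Consider the polygon formed by the unbounded gap and a bounded gap of length $g$. Cohesion and concavity give
$$L^p+g^p\le2\Big(\frac{L-g}2\Big)^p\le2^{1-p}L^p.$$
Hence $g\le(g/L)^p\le2^{1-p}-1\le1-p$. So every point of $J$ is within $1-p$ of $K$, and $\inf_KF\le\inf_JF+\omega_F(1-p)$.

With (5), this gives
$$\Phi_F(J)\le\min\big(\sup\nolimits_JF,\ [\inf\nolimits_JF]_++\omega_F(1-p)\big)\le E_F(J)+\omega_F(1-p).$$
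The reverse bound follows by changing $F$ into $-F$, since $\Phi_{-F}=-\Phi_F$ and $E_{-F}=-E_F$. ∎

## 4. Transport of an arbitrary continuous function

Let $M_\pi(J)=\pi^+(J)+\pi^-(J)$. For a monotone plan concentrated on $[0,1]^2$, no arch contains an interval of length at least 1. So when $|J|<1$ the sum (3) has at most $\lceil\log_3(1/|J|)\rceil$ nonzero terms. For two such plans,
$$|\pi^\pm(J)-\pi'^\pm(J)|\ \text{ and }\ |M_\pi(J)-M_{\pi'}(J)|\ \text{ are at most }\ 2\big\lceil\log_3\tfrac1{|J|}\big\rceil\,\|N_\pi-N_{\pi'}\|_\infty.\tag{7}$$

*Proof of Theorem 0.3. Uniqueness and stability.* A continuous function has no tie. By Propositions 1.2 and 2.3, a monotone plan with flux $F$ has $N_\pi=\Phi_F=\Psi_F$. By Lemma 2.2 it is unique and given by (2). The bound on $N_{\pi'}-\Phi_F$ is obtained as in Corollary 0.2.

*Existence.* Let $F_n$ be right-continuous step functions vanishing outside $[0,1[$ that tend uniformly to $F$. Let $\gamma_n$ be an optimal plan between the positive and negative parts of the measure $dF_n$. It is finitely supported and monotone, with flux $F_n$.

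By (3) and (5), $M_{\gamma_n}(J)$ is bounded in $n$ for each $J$. Every arch longer than $\delta$ contains one of finitely many intervals $[i\delta/2,(i+1)\delta/2]$. So the masses $\gamma_n(|y-x|>\delta)$ are bounded, and a subsequence converges vaguely on $[0,1]^2\setminus\Delta$ to a plan $\pi$. Each point of the support of $\pi$ is a limit of points of the supports of the $\gamma_n$. Hence $\pi$ is monotone.

To identify the flux, fix $z$ and $\delta$. The arches of $\gamma_n$ that contain $z$ and are longer than $\delta$ are nested. Choose an interval $J\ni z$ of length $\delta$ inside the shortest of them, or arbitrarily if there is none. These arches are then exactly those containing $J$. Thus $F_{(\gamma_n)_\delta}(z)=N_{\gamma_n}(J)$, and (5) gives
$$|F_{(\gamma_n)_\delta}(z)-F_n(z)|\le\omega_{F_n}(\delta).$$

For $\delta$ outside a countable set, $(\gamma_n)_\delta\to\pi_\delta$ weakly along the subsequence. For such $\delta$ we get $|F_{\pi_\delta}(z)-F(z)|\le\omega_F(\delta)$ for all $z$ outside a countable set. Right-continuity in $z$, and then in $\delta$, extends the inequality to all $z$ and $\delta$. So $\pi$ has flux $F$.

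*Vague convergence.* If the fluxes of monotone plans on $[0,1]^2$ tend uniformly to $F$, the stability bound and (7) show that the masses of all quadrants converge. A half-open rectangle whose closure avoids $\Delta$ is a signed sum of four quadrants, so its mass converges as well. This implies vague convergence. ∎

## 5. The random assignment problem and its limit tree

### 5.1. The tree of a Hölder flux

Set $\Omega_F(r)=\sum_{j\ge0}\omega_F(3^{-j}r)$. If $F$ is Hölder continuous with exponent $\alpha$, then $\Omega_F(r)=O(r^\alpha)$. For a monotone plan with flux $F$, Lemma 2.2 and (5) give
$$M_\pi(J)-M_\pi(3^iJ)=\sum_{k<i}|N_\pi(3^kJ)-N_\pi(3^{k+1}J)|\le\Omega_F(3^i|J|).\tag{8}$$
Let $H_\pi(z)=\lim_{\eta\downarrow0}M_\pi([z,z+\eta])$ be the mass of the routes whose arch contains $z$. When it is finite we have, for $a<b$,
$$d_\pi(a,b)=H_\pi(a)+H_\pi(b)-2M_\pi([a,b]).\tag{9}$$

**Lemma 5.1.** *Let $F$ be Hölder continuous and vanish outside $[0,1]$, and let $\pi=\pi_F$. For all real $a<b$,*
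$$|F(a)-F(b)|\le d_\pi(a,b)\le2\,\Omega_F(4(b-a)),$$
*and $T_\pi$ is a compact real tree.*

*Proof.* Let $z\in\{a,b\}$, $i\ge1$ and $J=[z,\,z+4\cdot3^{-i}(b-a)]$. Then $3^iJ$ contains $[a,b]$ and has length $4(b-a)$. By (8),
$$M_\pi(J)-M_\pi([a,b])\le\Omega_F(4(b-a)).$$
Letting $i\to\infty$ shows that $H_\pi$ is finite, and (9) gives the upper bound. By dominated convergence, $F(z)$ is now the signed mass of the routes whose arch contains $z$. This gives the lower bound.

Since arches are nested or disjoint, two of them never split four given points into pairs in two different ways. So $d_\pi$ satisfies the four-point condition. The space $T_\pi$ is a continuous image of $[0,1]$, hence compact and connected. A connected metric space satisfying the four-point condition is a real tree [Eva08, Chapter 3]. ∎

In what follows $\pi=\pi_B$ and $d=d_\pi$, and $q:[0,1]\to T_\pi$ is the quotient map. No arch contains $1$ or a negative number, and $d$ is continuous. So $q(0)=q(1)$ is the root. We extend $q$ continuously to the circle by sending all other points to the root.

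### 5.2. Convergence

*Proof of Theorem 0.4, item 1.* The plan $\pi_n$ is monotone. Its flux is $F_n=(\alpha_n-\alpha_n')/\sqrt2$, where $\alpha_n,\alpha_n'$ are the uniform empirical processes of the two samples.

By [KMT75], $\alpha_n$ can be coupled with a Brownian bridge so that their uniform distance exceeds $(C_1\log n+t)/\sqrt n$ with probability at most $C_2e^{-C_3t}$, for universal constants. We do this independently for the two samples. The difference of the two bridges divided by $\sqrt2$ is a Brownian bridge $B$.

For a universal $C$, the following three statements hold with probability at least $1-C/n$.

- $\|F_n-B\|_\infty\le C\log n/\sqrt n$.
- $\Omega_B(3/n)\le C\sqrt{\log n/n}$. This comes from the Gaussian bound $\mathbb P\big(\omega_B(\delta)>C\sqrt{\delta\log(e/\delta)}\big)\le C\delta$, summed over $\delta=3^{1-j}/n$.
- Every interval of length $3/n$ contains at most $C\log n$ sample points, by a binomial tail bound.

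The first statement and Theorem 0.3 give the bound on $N_{\pi_n}$. By (7), $|M_{\pi_n}(J)-M_\pi(J)|=O(\log^2n/\sqrt n)$ for all $J$ with $|J|\ge1/n$.

For a shorter $J$, choose $i$ with $1/n\le3^i|J|<3/n$. By (8),
$$0\le M_\pi(J)-M_\pi(3^iJ)\le\Omega_B(3/n).$$
An arch that contains $J$ but not $3^iJ$ has an endpoint in $3^iJ$, so
$$0\le M_{\pi_n}(J)-M_{\pi_n}(3^iJ)\le C\log n/\sqrt{2n}.$$
The bound $O(\log^2n/\sqrt n)$ therefore holds for all $J$. It passes to $H_{\pi_n}-H_\pi$, and by (9) to $d_{\pi_n}-d$.

The Gromov–Hausdorff distance between the two trees is at most $\frac12\|d_{\pi_n}-d\|_\infty$. All these couplings can be realized with the same $B$, and the vague convergence then follows from Theorem 0.3. ∎

### 5.3. Branch points

The *degree* of a point is the number of connected components of its complement. A route cuts the circle into two arcs, its arch and the complement, and we say that it *separates* points lying in different arcs. From the definition of $d$,
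$$d(w,s)+d(s,w')-d(w,w')=2\,\pi\big(\text{routes separating }\{w,w'\}\text{ from }s\big).\tag{10}$$
In a real tree, for $q(w),q(w')\neq q(s)$, the left-hand side is positive exactly when $q(w)$ and $q(w')$ lie in the same component of the complement of $q(s)$.

*Proof of Theorem 0.4, item 2.* Let $v$ be a point other than the root, with finite degree $m\ge3$, and let $Z=q^{-1}(v)$. This is a compact subset of $]0,1[$. By Lemma 5.1, $B$ is constant on $Z$, so $Z$ has empty interior.

Each component of the complement of $Z$ in the circle has a connected image in $T_\pi\setminus\{v\}$. In particular there are at least three components. Let $]s,t[$ be one of them. Since $d(s,t)=0$, almost no route separates $s$ from $t$.

Let $w\in]s,t[$ and let $w'$ be in another component. An arc containing $w$ and $w'$ contains $s$ or $t$. So (10) vanishes, and $q(w),q(w')$ lie in different components of $T_\pi\setminus\{v\}$. It follows that the complement of $Z$ has exactly $m$ components. As $Z$ has empty interior, it consists of $m$ points.

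Now take $w,w'\in]s,t[$, close to $s$ and $t$ respectively. Then (10) is positive, so a positive mass of routes separate $\{w,w'\}$ from both $s$ and $t$. Such a route has one end in $[s,w]$ and the other in $[w',t]$. Letting $w\to s$ and $w'\to t$, we find that $(s,t)$ or $(t,s)$ is in the support of $\pi$.

Thus any two cyclically consecutive points of $Z$ are the ends of a route of the support. By Lemma 2.1(i), no point is both the origin of a route and the destination of another. Origins and destinations therefore alternate along $Z$, and $m$ is even.

The Brownian continuum random tree [Ald93] has infinitely many points of degree 3, and the degree is a topological invariant. ∎

### 5.4. Power costs

*Proof of Theorem 0.4, item 3.* By Lemma 5.1, $q$ is Hölder continuous with every exponent less than $1/2$. So the dimension is at most 2.

For the lower bound, fix $\Lambda>2$ such that $2^p+(2\Lambda)^p<2(\Lambda-1)^p$, which is possible because $2^p<2$. This inequality says that the set
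$$A(z,r)=[z-\Lambda r,\,z-r[\ \cup\ [z+r,\,z+\Lambda r[$$
is strictly cohesive. It belongs to $\mathcal K(J)$ for both $J=[z,z+2r]$ and $J=[z-2r,z]$.

Let $|w-z|\ge2r$, and let $J$ be the one of these two intervals that lies between $z$ and $w$. An arch containing $z$ but not $J$ does not contain $w$. By (4),
$$d(z,w)\ge H_\pi(z)-M_\pi(J)\ge B(z)-N_\pi(J)\ge B(z)-\sup_{A(z,r)}B.\tag{11}$$

Fix $z\in]0,1[$. Call $k$ *good* if the right-hand side of (11), for $r=2^{-k}$, is at least $2^{-k/2}$. For a two-sided Brownian motion centred at $z$, these events have positive probability, and they form a stationary ergodic sequence by scaling. So the good integers almost surely have a positive density. The same holds for $B$, whose increments near $z$ have a law absolutely continuous with respect to that of Brownian motion. In particular the successive good integers satisfy $k_{j+1}/k_j\to1$.

Let $\lambda$ be the image under $q$ of Lebesgue measure on $[0,1]$. If $2^{-k_{j+1}/2}<\rho\le2^{-k_j/2}$, then by (11) the open ball of centre $q(z)$ and radius $\rho$ has $\lambda$-measure at most
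$$4\cdot2^{-k_j}\le4\rho^{\,2k_j/k_{j+1}}.$$
By Fubini's theorem, almost surely the lower local dimension of $\lambda$ is at least 2 at $\lambda$-almost every point. The mass distribution principle shows that the Hausdorff dimension is at least 2.

Finally let $p\to1$. By (6), $\Phi_B(J)\to E_B(J)$ for every $J$. The numbers $E_B(3^kJ)$ have a constant sign and their absolute values decrease to $0$. Since (3) is a finite sum with a number of terms bounded independently of $p$,
$$M_\pi(J)\to|E_B(J)|=\min_J|B|.$$
The bound of Lemma 5.1 does not depend on $p$, and $0\le H_\pi(z)-M_\pi([z,z+\eta])\le d(z,z+\eta)$. Hence $H_\pi(z)\to|B(z)|$, and by (9),
$$d(a,b)\to|B(a)|+|B(b)|-2\min_{[a,b]}|B|.$$
By the same bound the convergence is uniform. The limit is the pseudo-distance of the tree coded by $|B|$. ∎

## 6. Bibliographic remarks and open questions

**Remark 6.1** (Origin of the ingredients). The idea of reading a transport plan on the graph of $F_\mu-F_\nu$, and on the tree it codes, is taken from [Jui19]. For consecutive points, the alternating sums $D$ are up to sign the local matching indicators of [DSS12]. Cohesion has the form of the Jenkins–Serrin conditions for minimal graphs [JS66]. Labelling the regions by $n(I)$ is the usual representation of a planar flow by a potential on the faces, as in [Has81]. The equality of a max–min and a min–max over two mutually intersecting families is in the spirit of [EF70].

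**Remark 6.2** (Least gradient functions). Corollary 0.2(1) and Theorem 0.3 are analogues of the comparison principle and of the existence theorem for continuous boundary data in the least gradient problem [SWZ92]. That problem is related to planar transport with the Euclidean cost [GRS17]. This analogy guided our approach, but the proofs do not use it.

**Remark 6.3** (Other work on random matchings). The excursion coupling of two samples is the Dyck matching studied in [CDES20]. Holroyd, Janson and Wästlund [HJW22] proved that two independent Poisson processes of equal intensity on the line have a unique locally minimal matching for every $p<1$. Our use of the sets $A(z,r)$ is close to their quasi-stability argument. For finite sets of points, the dependence of the solution on $p$ is studied in [Buk26].

**Remark 6.4** (What remains open). The supremum in (1) is over a large family, and we do not propose it as an algorithm. We do not know whether the factor $\log^2n$ in Theorem 0.4 is necessary. We expect that for power costs all branch points of $T_{\pi_B}$ have infinite degree, but we have only excluded odd degrees. It would also be interesting to know whether these trees can be described as self-similar fragmentations.
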